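# Asymmetric Q-Learning without Beliefs: Exact Stepsize Conditions and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Q-Learning (AQL) trains a partially observable agent using states that are visible only in simulation. Its published convergence theorem multiplies updates by the true belief and requires mutually consistent initial tables, so it does not cover model-free learning. In this work, we determine when model-free AQL converges. For nonincreasing, square-summable, visit-count stepsizes with $\inf_n n\alpha_n>0$, it converges to the optimal action-values in every finite POMDP, from every bounded initialization, *if and only if* $\alpha_n$ is regularly varying with index $-1$. Every other such schedule fails in a three-state problem, even when started at the exact solution, and $\alpha_n=n^{-\omega}$ with $\omega<1$ fails under uniformly random exploration. We also give a model-free variant that converges for all Robbins–Monro stepsizes, and a finite-time bound for AQL with a sharp exponent.

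## 1 INTRODUCTION

An agent trained in a simulator can be shown the environment's state, even though it must later act on observations alone. *Asymmetric* methods pass this information to an auxiliary value function that is discarded after training. Baisero et al. [2022] developed the value-based form of this idea. They keep a history table $Q$, which selects actions, and a history-state table $U$, which evaluates them.

Their main learning guarantee (Theorem 4.4 of that paper) states that AQL converges to the optimal values. It requires that $Q$ initially equal the belief-average of $U$, and that each update of $Q$ be multiplied by the true belief $\Pr(s\mid h)$. The authors identify this factor as the remaining obstacle to a model-free guarantee. Their pseudocode and their deep algorithm both omit it.

Our goal is a convergence theory for the algorithm without the factor. We first isolate a property, *synchronization*, that replaces exact consistency of the two tables. We then characterize the stepsize schedules for which AQL always converges (Theorem 4.3), modify one stepsize so that all Robbins–Monro schedules work (Theorem 4.4), and find the exponent of the convergence rate (Theorem 4.5 and Proposition 4.6). These results hold on the infinite tree of histories and allow ties between optimal actions. Necessity in Theorem 4.3 comes from a failure mode absent from ordinary Q-learning: an error can climb from arbitrarily deep histories to the root without being attenuated by discounting.

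## 2 RELATED WORK

Most theory for asymmetric learning concerns actor-critic methods. Baisero and Amato [2022] introduce history-state critics; Lambrechts et al. [2025] give finite-time bounds with linear approximation and a fixed agent state; Cai et al. [2024] analyze a belief-weighted method in observable POMDPs. Lee et al. [2023] obtain polynomial sample complexity by estimating a model and calling a planner. None of these works analyzes AQL, for which the theorem of Baisero et al. [2022] is the only earlier guarantee we know.

The idea that visit-count stepsizes can equalize unequal update frequencies is due to Borkar [1998]; see also Yu et al. [2024]. Those results give sufficient conditions for finite-dimensional Lipschitz dynamics, whereas AQL has infinitely many entries and discontinuous targets. Unequal update rates are known to break asynchronous policy iteration [Williams and Baird, 1993] and Monte Carlo Exploring Starts [Oliviers and Vinnicombe, 2026]. The latter work also restores convergence by rescaling stepsizes, as we do in Section 4.3. Our finite-time analysis uses the rescaled linear stepsizes and weight expansion of Jin et al. [2018].

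## 3 BACKGROUND

Section 3.1 defines the control problem and its value functions, Section 3.2 describes AQL, and Section 3.3 collects probabilistic tools.

### 3.1 POMDPS AND VALUE FUNCTIONS

We consider a POMDP with finite spaces $\mathcal S,\mathcal A,\mathcal O$, initial distribution $b_0$, dynamics $P(s',o\mid s,a)$, rewards $R(s,a)$, and discount $\gamma\in[0,1)$. A history $h$ is a finite sequence of actions and observations, with belief $b_h(s)\doteq\Pr(s\mid h)$. We only consider reachable histories, and states with $b_h(s)>0$.

For a table $Q(h,a)$, let $g(Q)$ be the greedy policy, with ties broken in a fixed order. For a table $U(h,s,a)$ and a deterministic history policy $\pi$, define

$$
\begin{aligned}
BQ(h,a)&\doteq\mathbb E_{s|h}[R(s,a)]+\gamma\,\mathbb E_{o|h,a}\big[\max_{a'}Q(hao,a')\big],\\
B_\pi U(h,s,a)&\doteq R(s,a)+\gamma\,\mathbb E_{s',o|s,a}\big[U(hao,s',\pi(hao))\big],\\
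EU(h,a)&\doteq\mathbb E_{s|h}[U(h,s,a)].
\end{aligned}
$$

The bounded fixed points of $B$ and $B_\pi$ are $Q^*$ and $U^\pi$. Conditioning on $o$ before averaging over $s'$ gives

$$
EB_{g(Q)}U(h,a)=BQ(h,a)+\gamma\,\mathbb E_{o|h,a}\big[(EU-Q)(hao,g(Q)(hao))\big].\tag{1}
$$

For *mutually consistent* tables, $Q=EU$, this is Lemma 4.2 of Baisero et al. [2022].

Different optimal policies can have different history-state values, so we define

$$
\mathcal C(h,a)\doteq\operatorname{conv}\{U^\pi(h,\cdot,a):\pi\text{ maximizes }Q^*\text{ at every history}\}.
$$

When optimal actions are unique, this is the single vector $U^*(h,\cdot,a)$.

### 3.2 ASYMMETRIC Q-LEARNING

Learning proceeds in finite episodes, each starting from $b_0$ and the empty history. Terminal states are represented as absorbing states with zero reward.

**Assumption 3.1** (Exploration)**.** Each decision to take an action or end the episode depends only on earlier episodes, the current history, and independent randomness. Almost surely (a.s.), every pair $(h,a)$ is visited infinitely often.

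This covers $\epsilon$-greedy exploration with geometric episode lengths, and we assume it throughout. After each transition $(h,s,a,s',o)$, AQL performs

$$
\begin{aligned}
y&\leftarrow R(s,a)+\gamma\,U(hao,s',g(Q)(hao)),\\
Q(h,a)&\leftarrow(1-\alpha)Q(h,a)+\alpha y,\\
U(h,s,a)&\leftarrow(1-\beta)U(h,s,a)+\beta y.
\end{aligned}\tag{2}
$$

Unless stated otherwise, every entry of either table uses stepsize $\alpha_n$ at its own $n$-th update. This is Algorithm 3 of Baisero et al. [2022] with visit-count stepsizes. The initial tables are arbitrary but bounded. All entries and targets then stay in $[-V,V]$, where

$$V\doteq\max\{\|Q_0\|_\infty,\|U_0\|_\infty,\|R\|_\infty/(1-\gamma)\}.$$

**Definition 3.2** (Schedules)**.** A *schedule* is a nonincreasing sequence $\alpha_n\in(0,1]$ with $\sum_n\alpha_n^2<\infty$ and $\inf_n n\alpha_n>0$. It is *scale-free*, or regularly varying with index $-1$, if $\alpha_{\lceil rn\rceil}/\alpha_n\to1/r$ for all $r>0$.

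The schedules $c/(n+c-1)$ for $c\ge1$, and $(1+\log n)/n$, are scale-free. The schedules $n^{-\omega}$ for $\omega\in(1/2,1)$, and $2^{-\lfloor\log_2n\rfloor}$, are not.

**The Belief Factor** We do not rely on the earlier convergence theorem. Its proof (Equation (31) of that paper) uses $E(\chi X)=(E\chi)(EX)$ for the indicator $\chi$ of the visited entry, which fails in general. With sampled targets, the factor can even introduce bias. Take one action, one-step episodes, $\gamma=0$, $b_0=(3/4,1/4)$, and rewards $(0,1)$. Multiplying the $Q$ stepsize by $b_0(s)$ gives the drift $\sum_sb_0(s)^2(R(s)-Q)$, so $Q\to1/10$ while $Q^*=1/4$.

### 3.3 PROBABILISTIC TOOLS

We use the standard Azuma, Chernoff and Doob inequalities, and the a.s. convergence of martingales whose conditional variances have a finite sum. We also use the inequality of Freedman [1975]: a martingale sum with increments bounded by $J$ and total conditional variance at most $v$ has absolute value at most $\sqrt{2v\iota}+J\iota$, with probability at least $1-2e^{-\iota}$.

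**Lemma 3.3** (Averaging)**.** *Let $\Delta_n=(1-\lambda_n)\Delta_{n-1}+\lambda_n\epsilon_n+d_n$ with $\lambda_n\in[0,1]$.*

*(a) If $\sum\lambda_n=\infty$ and $\sum d_n$ converges, then $\limsup|\Delta_n|\le\limsup|\epsilon_n|$.*

*(b) If $\Delta_0=0$ and, up to time $N$, every $\epsilon_n$ and every sum of consecutive $d_n$ is at most $\epsilon$ in absolute value, then $|\Delta_N|\le2\epsilon$.*

*Proof.* Let $T_n=\sum_{i>n}d_i$, with the sum ending at $N$ in part (b). Both claims follow from $\Delta_n+T_n=(1-\lambda_n)(\Delta_{n-1}+T_{n-1})+\lambda_n(\epsilon_n+T_{n-1})$. □

## 4 MODEL-FREE ASYMMETRIC VALUE LEARNING

Section 4.1 reduces convergence to synchronization. Sections 4.2 and 4.3 establish this property for AQL and for a normalized variant, and Section 4.4 makes it quantitative.

**Notation** Fix a pair $(h,a)$, write $b=b_h$, and index time by visits to this pair. At visit $n$, let $s_n$ be the state, $y_n$ the target, and $m_n\doteq B_{g(Q)}U(h,\cdot,a)$ the vector of mean targets. Let $Q_n$ and $U_n(\cdot)$ be the pair's entries after that visit. The *synchronous average* is

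$$M_0\doteq U_0,\qquad M_n\doteq(1-\alpha_n)M_{n-1}+\alpha_nm_n,$$

where $\alpha_n$ is the stepsize of $Q$ at visit $n$.

A target only reads entries that the current episode has not yet changed. Hence $m_n$ is determined by the episodes preceding visit $n$. Given those episodes, Assumption 3.1 implies that $s_n\sim b$, and that $y_n$ has mean $m_n(s)$ when $s_n=s$. Martingales indexed by visits refer to this filtration.

### 4.1 SYNCHRONIZATION

**Definition 4.1.** A run is *synchronized* if $U_n-M_n\to0$ at every pair. It *converges optimally* if, at every pair, $Q(h,a)\to Q^*(h,a)$ and the max-norm distance from $U(h,\cdot,a)$ to $\mathcal C(h,a)$ tends to zero.

**Lemma 4.2** (Synchronization Suffices)**.** *Suppose that at every pair the stepsizes of $Q$ are predictable, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ a.s. If the run is a.s. synchronized, then it a.s. converges optimally.*

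*Proof.* Lemma 3.3 with $d_n=\alpha_n(y_n-b\cdot m_n)$ gives $Q_n-b\cdot M_n\to0$. By synchronization, $Q-EU\to0$ at each of the countably many pairs.

Let $e(h,a)=\limsup|Q-Q^*|(h,a)$ and $\bar e=\sup e\le2V$. Each pair has finitely many successors, so (1) gives $\limsup|b\cdot m_n-Q^*(h,a)|\le\gamma\bar e$. Averaging yields $e(h,a)\le\gamma\bar e$. Thus $\bar e=0$.

Now let $f(h,a)=\limsup\operatorname{dist}(U(h,\cdot,a),\mathcal C(h,a))$ and $\bar f=\sup f\le2V$. The greedy action $a_o$ at each successor $hao$ is eventually optimal. A Bellman backup of vectors in the sets $\mathcal C(hao,a_o)$ lies in $\mathcal C(h,a)$, because the backup is affine and optimal policies on disjoint subtrees can be combined. Hence $\limsup\operatorname{dist}(m_n,\mathcal C(h,a))\le\gamma\bar f$. This bound passes to $M_n$ by convexity and to $U_n$ by synchronization. Thus $\bar f=0$. □

### 4.2 THE EXACT STEPSIZE CONDITION

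**Theorem 4.3** (Model-Free AQL Optimality)**.** *For a schedule $\alpha$, the following are equivalent.*

1. *$\alpha$ is scale-free.*
2. *AQL a.s. converges optimally for every finite POMDP, every bounded initialization, and every exploration satisfying Assumption 3.1.*

*If (1) fails, even the convergence of $Q$ fails in some three-state POMDP.*

*Proof.* Necessity and the last claim are Theorem 5.1. For sufficiency, we verify synchronization.

Fix a pair and a state $s$. Put $p=b(s)$, $I_n=\mathbf 1\{s_n=s\}$, $N_n=\sum_{i\le n}I_i$, and $\beta_n=\alpha_{N_{n-1}+1}$. We suppress the argument $s$ and define

$$\xi_n\doteq I_n(y_n-U_{n-1})-p(m_n-U_{n-1}).$$

This is a martingale difference with $|\xi_n|\le4V$ and conditional variance at most $4V^2p$. The difference $\Delta_n=U_n-M_n$ satisfies

$$
\Delta_n=(1-\alpha_n)\Delta_{n-1}+\alpha_n\Big(\frac{p\beta_n}{\alpha_n}-1\Big)(m_n-U_{n-1})+\beta_n\xi_n.\tag{3}
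$$

For any $0<p'<p<p''$, the strong law and monotonicity give $\alpha_{\lceil p''n\rceil}\le\beta_n\le\alpha_{\lceil p'n\rceil}$ eventually. Since $\alpha$ is scale-free, $p\beta_n/\alpha_n\to1$ a.s. In particular $\sum\beta_n^2<\infty$, so $\sum\beta_n\xi_n$ converges. Lemma 3.3 gives $\Delta_n\to0$, and Lemma 4.2 applies. □

**Why Scale-Free?** A state of probability $p$ receives a fraction $p$ of the updates. Under a scale-free schedule, its stepsize is larger by a factor tending to $1/p$, so all states track a changing policy at the same speed. Otherwise, the entries of $U(h,\cdot,a)$ can describe different mixtures of past policies. Their belief-average then need not be the value of any partially observable behavior.

### 4.3 NORMALIZED ASYMMETRIC Q-LEARNING

Other stepsizes can be made safe with one more table. *Normalized AQL* keeps weights $W(h,s,a)$, initially zero. When $(h,a)$ is visited in state $s$ with $Q$ stepsize $\alpha$, it sets

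$$
W(h,\tilde s,a)\leftarrow(1-\alpha)W(h,\tilde s,a)+\alpha\mathbf 1\{\tilde s=s\}\quad\text{for all }\tilde s,
$$

and then performs (2) with $\beta=\alpha/W(h,s,a)\le1$. This is the usual incremental form of a weighted average. Baisero et al. [2022] suggest estimating their belief factor from data. Here the estimate divides the stepsize of $U$, and the stepsize of $Q$ is unchanged.

**Theorem 4.4** (Normalized AQL Optimality)**.** *Let the stepsizes in $(0,1]$ depend arbitrarily on earlier episodes and the current pair. Suppose that $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ a.s. along the visits to each pair. Then Normalized AQL a.s. converges optimally from every bounded initialization.*

*Proof.* In the notation of the previous proof,

$$W_n=(1-\alpha_n)W_{n-1}+\alpha_nI_n,\qquad W_nU_n=(1-\alpha_n)W_{n-1}U_{n-1}+\alpha_nI_ny_n.$$

The conditional means of $I_n$ and $I_ny_n$ are $p$ and $pm_n$. Lemma 3.3 gives $W_n\to p>0$ and $W_nU_n-pM_n\to0$. Since $U_n$ is bounded, $U_n-M_n\to0$, and Lemma 4.2 applies. □

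This includes stepsizes indexed by a global counter, as in the earlier theorem.

### 4.4 FINITE-TIME GUARANTEES

We return to unnormalized AQL. Suppose $\gamma>0$, and that each action is always chosen with conditional probability at least $\eta\in(0,1/2)$. Define

$$\kappa^*\doteq\frac{\log(1/\gamma)}{\log(|\mathcal O|/\eta)}.$$

**Theorem 4.5** (AQL Rate)**.** *Let $\alpha_n=c/(n+c-1)$ with $c\ge1$, and let $\kappa\in(0,1/2]$ satisfy*

$$\rho\doteq\gamma\Big(\frac{|\mathcal O|}{\eta}\Big)^{\kappa}\frac{c}{c-\kappa}<1.$$

*Fix a pair $(h,a)$, $n\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, after the $n$-th visit to the pair,*

$$
|Q(h,a)-Q^*(h,a)|\le\frac{CV}{1-\rho}\left(\frac{c\,|\mathcal S|\,\iota}{(1-\rho)\,n}\right)^{\kappa},
$$

*where $C$ is universal and $\iota=\log(7|\mathcal S|n/\delta)+\lceil\frac{\log n}{1-\gamma}\rceil\log(2|\mathcal A||\mathcal O|)$ (proof in Appendix A.1).*

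The bound involves no action gap, minimum belief probability, or observability constant. Every $\kappa<\kappa^*$ with $\kappa\le1/2$ is attained by taking $c$ large. The limit $1/2$ already applies to estimating a mean reward. The limit $\kappa^*$ cannot be raised either.

**Proposition 4.6** (Sharpness of the Exponent)**.** *For all $\gamma,\eta,|\mathcal O|$ as above, there are a two-state POMDP and a fixed exploration policy with action probabilities $\eta$ for which the following holds. Under every schedule, zero-initialized AQL has expected error at least $\frac{\gamma}{2(1-\gamma)}(2n)^{-\kappa^*}$ at a root pair after $n\ge1$ visits (proof in Appendix A.2).*

**Limitations** The exponent is small when $\gamma$ is close to one, because a history table shares no data between histories. We claim no sample advantage over symmetric Q-learning or model-based methods. The equivalence in Theorem 4.3 concerns visit-count schedules in the sense of Definition 3.2.

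## 5 COUNTEREXAMPLES

We now show that the stepsize condition is necessary, using one family of problems.

**Environment** The POMDP **Stay-Quit**$(b,L)$ has states $\{1,2,\bot\}$, one observation, and $\gamma=1/2$. The initial state is $s\in\{1,2\}$ with probability $b_s>0$, and $\bot$ is terminal. There are two actions:

- **stay** preserves the state and pays $0$;
- **quit** leads to $\bot$, and pays $R_1=L/b_1-1$ in state 1 and $R_2=-L/b_2-1$ in state 2.

Before termination the belief is always $b$, so $Q^*(h,\text{stay})=0$ and $Q^*(h,\text{quit})=-1$. We initialize AQL at the exact solution $(Q^*,U^*)$, which is mutually consistent.

### 5.1 RESULTS AND DISCUSSION

**Theorem 5.1** (Necessity)**.** *For every schedule that is not scale-free, there are $b$, $L$, and an exploration satisfying Assumption 3.1 such that, a.s., the greedy action at the root is quit infinitely often (proof in Appendix A.3).*

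The exploration in this theorem is tailored to the schedule. Polynomial stepsizes fail without such tailoring.

**Theorem 5.2** (Failure under Random Exploration)**.** *Let $\alpha_n=n^{-\omega}$ with $\omega\in(1/2,1)$, and let $b=(1/3,2/3)$. At each step, choose uniformly among staying, quitting, and ending the episode. For all sufficiently large $L$, with positive probability the greedy action at the root is quit infinitely often (proof in Appendix A.4).*

Both proofs use the same mechanism. One lucky sample makes quit greedy at a deep history. One level higher, the two entries of $U$ react at different speeds, and their average becomes very negative. One level higher again, this makes quit greedy, and the process repeats. The tree always has unvisited levels from which a new error can start.

Symmetric Q-learning converges on the same data: the argument for $Q$ in Lemma 4.2 applies without the remainder in (1). The failure is therefore caused by asymmetry. Theorem 5.1 also shows that $\alpha_n=\Theta(1/n)$ is not sufficient, since it applies to $2^{-\lfloor\log_2n\rfloor}$.

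## 6 CONCLUSIONS

AQL needs neither the true belief nor a consistent initialization, provided that the states behind a history learn at matching speeds. Scale-free schedules are exactly the ones that guarantee its convergence, and a model-free normalization extends the guarantee to all Robbins–Monro stepsizes. The best worst-case rate exponent is $\min\{1/2,\kappa^*\}$, as a supremum over schedules. It remains open whether unequal learning speeds cause similar failures with neural approximation, and whether normalization helps there.

## A PROOFS

We write $w_{i,l}=\alpha_l\prod_{l<r\le i}(1-\alpha_r)$ and $w_{i,0}=\prod_{r\le i}(1-\alpha_r)$, so that $\sum_{l=0}^iw_{i,l}=1$.

### A.1 PROOF OF THEOREM 4.5 (AQL RATE)

Here $C$ denotes universal constants. We have $w_{i,0}=0$ for $i\ge1$, and $w_{i,l+1}/w_{i,l}=(l+c-1)/l\ge1$. Therefore

$$w_{i,l}\le c/i,\qquad\sum_lw_{i,l}^2\le c/i,\qquad\sum_lw_{i,l}\,l^{-1/2}\le2i^{-1/2}.\tag{4}$$

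Set $D=\lceil\log n/(1-\gamma)\rceil$ and $\epsilon=(1-\rho)/2$. There are at most $(2|\mathcal A||\mathcal O|)^D$ pairs from $0$ to $D$ levels below $(h,a)$. Each is visited only in episodes that visit $(h,a)$.

**Concentration** We claim that, with probability at least $1-\delta$, the following hold for all these pairs and all $1\le i\le n$.

- (a) $|Q_i-b\cdot M_i|\le CV\sqrt{c\iota/i}$.
- (b) $|U_i(s)-M_i(s)|\le CV\sqrt{c\iota/(b(s)i)}$ for every $s$.
- (c) Consider a successor pair within these levels, reached through observation $o$. Its visit count $N$ before the parent's $i$-th visit satisfies $N\ge(1-\epsilon)p_o(i-1)-\iota/\epsilon$, where $p_o=\eta\Pr(o\mid\text{parent})$.

Part (a) follows from Azuma's inequality and (4). For (c), $N$ stochastically dominates a binomial variable of mean $\mu=p_o(i-1)$. Chernoff's bound gives $N\ge\mu-\sqrt{2\mu\iota}\ge(1-\epsilon)\mu-\iota/\epsilon$.

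For (b), let $p=b(s)$ and $i_0=\lceil C_0c\iota/p\rceil$, with $C_0$ a large universal constant. The claim is trivial for $i\le i_0$. For $l>i_0$, Chernoff's bound gives $|N_{l-1}-p(l-1)|\le\sqrt{3pl\iota}$, and hence

$$\Big|\frac{p\beta_l}{\alpha_l}-1\Big|=\Big|\frac{p(l+c-1)}{N_{l-1}+c}-1\Big|\le C\sqrt{\frac{c\iota}{pl}}\le1.$$

Unroll (3) from $i_0$ to $i$. The initial term is at most $2Vi_0/i$, because $\alpha_l\ge1/l$. By (4), the drift terms total at most $CV\sqrt{c\iota/(pi)}$. On the Chernoff event, the noise equals the martingale sum

$$\sum_{i_0<l\le i}w_{i,l}\frac{\beta_l}{\alpha_l}\mathbf 1\{p\beta_l\le2\alpha_l\}\,\xi_l.$$

Its increments are at most $8Vc/(pi)$, and its total conditional variance is at most $16V^2c/(pi)$. Freedman's inequality proves (b). The failure probabilities total at most $7|\mathcal S|n(2|\mathcal A||\mathcal O|)^De^{-\iota}=\delta$.

**Propagation** Let $n_0=4c|\mathcal S|\iota/\epsilon$ and $\phi(i)=(n_0/(i+n_0))^\kappa$. We combine (a), (b), $\sum_s\sqrt{b(s)}\le\sqrt{|\mathcal S|}$, the trivial bound $2V$, and $\kappa\le1/2$. This gives a universal $C_1\ge2$ with

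$$|Q_i-b\cdot M_i|\le C_1V\phi(i),\qquad|Q_i-b\cdot U_i|\le C_1V\phi(i)\qquad(0\le i\le n).\tag{5}$$

Since $p_o\le1/2$, part (c) implies $N+n_0\ge(1-\epsilon)p_o(i+n_0)$. Thus

$$\phi(N)\le(1-\epsilon)^{-1}p_o^{-\kappa}\phi(i).\tag{6}$$

Next, $\phi(i-1)/\phi(i)\le1+\kappa/(i-1+n_0)$, so $(1-\alpha_i)\phi(i-1)\le\frac{i-1+\kappa}{i+c-1}\phi(i)$. Induction on $i$ gives

$$\sum_{l=1}^iw_{i,l}\phi(l)\le\frac c{c-\kappa}\phi(i).\tag{7}$$

Put $\rho'=\rho/(1-\epsilon)$ and $A=2C_1/(1-\rho')\le4C_1/(1-\rho)$. We show by downward induction on $d$ that a pair $d$ levels below $(h,a)$ satisfies

$$|Q_i-Q^*|\le AV\phi(i)+2V\gamma^{D-d}\qquad(0\le i\le n).$$

The cases $d=D$ and $i=0$ are trivial. Otherwise, apply (1), then (5), (6) and the induction hypothesis at the successors. Since $\sum_o\Pr(o)^{1-\kappa}\le|\mathcal O|^\kappa$, we obtain

$$|b\cdot m_l-Q^*|\le\frac{\gamma(|\mathcal O|/\eta)^\kappa}{1-\epsilon}(A+C_1)V\phi(l)+2V\gamma^{D-d}.$$

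Average this using (7), and add the first bound in (5). The coefficient of $V\phi(i)$ becomes $\rho'(A+C_1)+C_1\le A$, which closes the induction. Taking $d=0$ and $i=n$, with $\gamma^D\le1/n$, proves the theorem. □

### A.2 PROOF OF PROPOSITION 4.6 (SHARPNESS OF THE EXPONENT)

Take one live state, one terminal state, and independent uniform observations. Staying pays $1$, and quitting pays $0$ and terminates. Choose each action with probability $\eta$, and otherwise end the episode. Then $U=Q$, quit entries remain zero, and stay entries lie in $[0,v]$, where $v=1/(1-\gamma)$ is their optimal value.

Let $e(n)\ge0$ be the expected error of a live stay entry after $n$ visits. It is the same at all live histories, and $e(0)=v$. At visit $l$, the successor stay entry has been visited $N_l\sim\operatorname{Bin}(l-1,p)$ times, where $p=\eta/|\mathcal O|$. The continuations of those visits are independent of $N_l$. Hence

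$$e(n)=w_{n,0}v+\gamma\sum_{l=1}^nw_{n,l}\,\mathbb E[e(N_l)].$$

We claim that $e(n)\ge v\gamma^j(1-np^j)$ for all $n,j\ge0$. This is clear for $j=0$, and the recursion with $\mathbb E[N_l]\le np$ gives the induction step. Take $j=\lceil\log(2n)/\log(1/p)\rceil$. □

### A.3 PROOF OF THEOREM 5.1 (NECESSITY)

For real $x>0$, write $\alpha(x)=\alpha_{\lceil x\rceil}$. For an interval $I$, let $\tau(I)=\int_I\alpha(x)\,dx$.

**Lemma A.1** (Unequal Windows)**.** *If a schedule is not scale-free, there are $b_1,b_2>0$ with sum one, integers $k_i\le n_i$ with $k_i\to\infty$, and finite $A_1<A_2$ such that $\tau([b_sk_i,b_sn_i])\to A_s$ for $s=1,2$.*

*Proof.* Suppose that no such windows exist, and fix $r_1,r_2>0$. Then $\tau(r_1I)-\tau(r_2I)\to0$ as $\min I\to\infty$, uniformly over intervals with $\tau(r_1I)+\tau(r_2I)\le1$. Indeed, otherwise a convergent subsequence would give windows, after normalizing $(r_1,r_2)$ and rounding endpoints. Rounding costs $o(1)$ because $\alpha_n\to0$.

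Cutting an arbitrary interval into such pieces gives

$$|\tau(r_1I)-\tau(r_2I)|\le o(1)\,\big(1+\tau(r_1I)+\tau(r_2I)\big).$$

For $I=[x,(1+\delta)x]$, both masses are bounded away from zero because $\inf n\alpha_n>0$. Their ratio therefore tends to one. Take $r_1=1/(1+\delta)$ and $r_2=r$. By monotonicity,

$$\tau(r_1I)\ge\delta x\,\alpha(x)/(1+\delta),\qquad\tau(r_2I)\le\delta rx\,\alpha(rx).$$

Letting $x\to\infty$ and then $\delta\to0$ gives $\liminf r\alpha(rx)/\alpha(x)\ge1$. The same bound for $1/r$ gives the reverse inequality. Thus the schedule is scale-free. □

**Notation** *Level $j$* is the history $h_j$ consisting of $j$ stays. Write

$$u_j(s)=U(h_j,s,\text{stay}),\qquad q_j=Q(h_j,\text{stay}),\qquad z_j=Q(h_j,\text{quit}),$$

and $\bar u_j=\max\{|u_j(1)|,|u_j(2)|,|q_j|\}$. A level *stays* or *quits* according to its greedy action. Entries after termination remain zero, and $U(h_j,s,\text{quit})=R_s$ at all times. In state $s$, the target for the stay entries of level $j$ is therefore

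$$u_{j+1}(s)/2\ \text{ if level }j+1\text{ stays},\qquad R_s/2\ \text{ if it quits}.\tag{8}$$

Call level $j$ *calm* if $\bar u_j<1/4$ and $|z_j+1|<1/4$. A calm level stays.

**Construction** Take $b$ from Lemma A.1 and set $\theta_s=e^{-A_s}$. Choose $L$ with $L(\theta_1-\theta_2)\ge9$ and $\alpha_1L>1$.

An episode of type $\mathsf S_j$ stays $j+1$ times and ends. An episode of type $\mathsf Z_j$ stays $j$ times, quits, and then takes a geometric number of uniformly random actions. Neither type affects levels deeper than $j$, and the updates of a level never read shallower levels.

Exploration proceeds in rounds. Condition on all earlier rounds, and pick an even $D\ge2$ such that no action has yet been taken at level $D$.

*Claim.* For each even $j\le D$ and each $\delta>0$, there are finite lists $\mathsf P_j,\mathsf F_j$ of episode types with indices at least $j$ that have the following property. When they are run in order, with probability at least $b_1-\delta$, level $j$ is calm after $\mathsf P_j$ and quits after $\mathsf F_j$.

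For $j=D$, let $\mathsf P_D$ be empty and $\mathsf F_D=(\mathsf Z_D)$. In state 1, this episode gives $z_D=-1+\alpha_1L/b_1>0=q_D$.

For the induction step, take the lists for $j+2$ and $\delta/2$, and let $T$ be the length of $\mathsf F_{j+2}$. With exponents denoting repetition, set

$$
\mathsf P_j=(\mathsf P_{j+2},\,\mathsf Z_{j+1}^{\ell},\,\mathsf Z_j^{\ell},\,\mathsf S_{j+1}^{*},\,\mathsf S_j^{\ell'}),\qquad
\mathsf F_j=(\mathsf F_{j+2},\,\mathsf S_{j+1}^{\,n_i-k_i},\,\mathsf S_j^{\ell''}).
$$

The starred block lasts until $(h_{j+1},\text{stay})$ has exactly $k_i-T$ visits. The inserted episodes do not affect the guarantee for level $j+2$. We choose $\ell,i,\ell',\ell''$ large, in this order, so that the following four steps add failure probability at most $\delta/2$. Here $o(1)$ refers to convergence in probability as $i\to\infty$.

1. By Lemma 3.3, the $\mathsf Z$ blocks bring $z_{j+1}$ and $z_j$ strictly within $1/4$ of $-1$. These entries do not change later.

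2. During the starred block, level $j+2$ is calm, so (8) gives $\bar u_{j+1}\le1/8+o(1)$. Level $j+1$ is thus calm, and the next block makes level $j$ calm in the same way. The $T$ episodes of $\mathsf F_{j+2}$ change level $j+1$ by $o(1)$, since its stepsizes tend to zero. It is therefore still calm after visit $k_i$.

3. During visits $k_i+1,\dots,n_i$, level $j+2$ quits. Thus $u_{j+1}(s)$ becomes $\Theta_su_{j+1}(s)+(1-\Theta_s)R_s/2$. Here $\Theta_s$ is the product of $1-\alpha_l$ over $N_s(k_i)<l\le N_s(n_i)$, and $N_s(n)$ counts state $s$ in the first $n$ visits.

   We have $N_s(n)=b_sn+O_P(\sqrt n)$. Monotonicity and square-summability give $\sqrt n\,\alpha_n\to0$. These facts and the vanishing tails of $\sum\alpha_l^2$ give $-\log\Theta_s=A_s+o(1)$. Consequently,

   $$b\cdot u_{j+1}\le\tfrac14-\tfrac L2(\theta_1-\theta_2)+o(1)\le-4.$$

   Meanwhile, $q_{j+1}$ becomes a convex combination of its old value and $-1/2$, plus centered noise of variance at most $V^2\sum_{l>k_i}\alpha_l^2$. Hence $q_{j+1}\ge-1/2-o(1)>z_{j+1}$, and level $j+1$ stays.

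4. In the last block, $q_j$ tends to $b\cdot u_{j+1}/2\le-2$ as $\ell''\to\infty$. Since $z_j>-5/4$, level $j$ quits.

This proves the claim. Each round runs $\mathsf P_0,\mathsf F_0$ with $\delta=b_1/2$. By the conditional Borel–Cantelli lemma, a.s. the root quits at the end of infinitely many rounds. Each round tries both actions at all levels $j<D$, and $D\to\infty$. Together with the random continuations after quitting, this verifies Assumption 3.1. □

### A.4 PROOF OF THEOREM 5.2 (FAILURE UNDER RANDOM EXPLORATION)

We keep the level notation of Appendix A.3. We choose $L$ large, then $\epsilon>0$ small, then an integer $\Lambda$ large. None of these choices depends on the even depth $D\ge2$. Set $K=\Lambda3^D$.

Let $F_D$ be the following event. Exactly one of the first $4K$ episodes takes an action at level $D$; its index $k_*$ lies in $(2K,3K]$, its state is 1, and that action is quit. Then

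$$\Pr(F_D)=K\,3^{-D-2}\big(1-\tfrac233^{-D}\big)^{4K-1}\longrightarrow\tfrac\Lambda9e^{-8\Lambda/3}>0.$$

We show that, given $F_D$ and $k_*$, the root quits at some time between episodes $2K$ and $4K$ with probability at least $1/2$. The theorem then follows from the inequality $\Pr(\limsup G_D)\ge\limsup\Pr(G_D)$, valid for any events $G_D$.

Under this conditioning, the other episodes up to $4K$ are i.i.d., and their states are independent of their actions. For $j<D$, they visit $(h_j,\text{stay})$ with probability

$$p_j=\frac{3^{-j-1}-\frac233^{-D}}{1-\frac233^{-D}}\ge3^{-j-2},\qquad\text{where }\ 3\le\frac{p_{j-1}}{p_j}\le7.$$

They visit $(h_j,\text{quit})$ with probability at least $p_j$. Define $\lambda_j=p_j^{1-\omega}$ and $\nu_s=b_s^{1-\omega}$. Then $\nu_1<\nu_2<1$ and $3^{1-\omega}\le\lambda_{j-1}/\lambda_j\le7$.

**Tracking** Let $t(k)=\sum_{l\le k}l^{-\omega}$. On $[t(k),t(k+1))$, give the tables their values after episode $k$. Let $X$ be one of $u_j(s),q_j,z_j$ with $j<D$. Let $p$ be its visit probability, $\lambda=p^{1-\omega}$ its rate, and $\mu(t)$ its mean target. We claim that, for large $\Lambda$, with probability at least $1/2$,

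$$
\Big|X(t)-e^{-\lambda(t-t')}X(t')-\int_{t'}^t\lambda e^{-\lambda(t-v)}\mu(v)\,dv\Big|\le\epsilon\tag{9}
$$

for all such $X$ and all $t(K)\le t'\le t\le t(4K)$.

Let $N_k$ be the entry's visit count after episode $k$. We have

$$X_k=X_{k-1}+p(N_{k-1}+1)^{-\omega}(\mu_k-X_{k-1})+d_k,$$

where $d_k$ is a martingale difference for $k\ne k_*$. Fix a small $\epsilon'>0$. The implicit constants in this paragraph may depend on $V,\omega,\epsilon'$. By Doob's inequality, $|N_k/(pk)-1|\le\epsilon'$ throughout $[K,4K]$, except with probability $O(1/(pK))$. Stopped when this bound fails, the martingale $\sum_{K<k\le4K,\,k\ne k_*}d_k$ has variance $O((pK)^{1-2\omega})$. Its partial sums therefore stay within $\epsilon'$, except with probability of that order. The exceptional term $d_{k_*}$ is $O((pK)^{-\omega})$. Since $pK\ge\Lambda3^{D-j-3}$, the failure probabilities over all entries total $O(\Lambda^{1-2\omega})$.

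On the remaining event, the ratio of $p(N_{k-1}+1)^{-\omega}$ to $1-e^{-\lambda k^{-\omega}}$ is uniformly as close to one as we wish, for small $\epsilon'$ and large $\Lambda$. Lemma 3.3(b) gives (9), with error $\epsilon/2$, at the times $t(k)$. The mesh is at most $K^{-\omega}$, so (9) holds at all times. The rest of the proof is deterministic given (9).

**Settling** Let $t_*=t(k_*)$. Before $t_*$, level $D$ stays and $\bar u_D=0$. By (9), each $z_j$ enters $[-1-2\epsilon,-1+2\epsilon]$ within time $C'/\lambda_j$ of $t(K)$ and remains there, where $C'$ depends only on $V,\epsilon,\omega$. If level $j+1$ stays with $\bar u_{j+1}\le1/8$, the targets (8) are at most $1/16$ in absolute value. Then $\bar u_j\le1/8$ after a further time $C'/\lambda_j$.

These delays sum to $O(C'/\lambda_{D-1})$. Both $\lambda_{D-1}(t(2K)-t(K))$ and $\lambda_{D-1}(t(4K)-t(3K))$ are at least a constant times $\Lambda^{1-\omega}$. For large $\Lambda$ and all $j<D$, we therefore have

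$$\bar u_j(t_*)\le\tfrac18,\qquad|z_j+1|\le2\epsilon\ \text{ on }J\doteq[t_*,t_*+1/\lambda_{D-1}]\subset[t(2K),t(4K)].$$

**Propagation** For even $j\ge2$, let $\mathsf I(j)$ assert that there is a time $t_j$ such that

- level $j$ quits throughout $[t_j,t_j+1/\lambda_{j-1}]\subset J$, and
- $\bar u_{j-1}\le1/4$ throughout $[t_*,t_j]$.

By (8), (9) and downward induction, the second property implies $\bar u_i\le1/8+\epsilon$ on $[t_*,t_j]$ for all $i<j-1$. The assertion $\mathsf I(D)$ holds with $t_D=t_*$, because episode $k_*$ sets $z_D=R_1>0$.

Assume $\mathsf I(j+2)$ for some $j\ge0$. Measure time by $\sigma=\lambda_{j+1}(t-t_{j+2})\in[0,1]$. From here on, $C$ denotes constants depending only on $\omega$.

*Level $j+1$.* By (9), $q_{j+1}\ge-1/2-\epsilon$, so this level stays. Also, $u_{j+1}(s)$ is within $1$ of $(1-e^{-\nu_s\sigma})(R_s+1)/2$. With $\zeta=(\nu_2-\nu_1)/(2e)$, this gives

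$$|u_{j+1}(s)|\le1+2L\sigma,\qquad b\cdot u_{j+1}\le1-\tfrac L2(e^{-\nu_1\sigma}-e^{-\nu_2\sigma})\le1-\zeta L\sigma.\tag{10}$$

*Level $j$.* In $\sigma$-time, $q_j$ has rate in $[1,7]$, and each $u_j(s)$ has rate at most $7$. Equations (8)–(10) yield

$$\bar u_j(\sigma)\le\tfrac14+\epsilon+\tfrac72(\sigma+L\sigma^2),\qquad q_j(\sigma)\le1-\tfrac14e^{-7}\zeta L\sigma^2.\tag{11}$$

Let $\sigma_1$ be the first time at which $q_j\le-1+2\epsilon$. For large $L$, (11) gives

$$5/(\zeta L)<\sigma_1\le CL^{-1/2}.$$

Before $\sigma_1$, level $j$ stays and $\bar u_j\le C$. After $\sigma_1$, the mean target of $q_j$ is at most $-2$, by (10). Set $\sigma_2=\sigma_1+10\epsilon$. For $\sigma\in[\sigma_2,1]$ and small $\epsilon$, (9) gives

$$q_j(\sigma)\le-2+(1+2\epsilon)e^{-10\epsilon}+\epsilon<-1-2\epsilon.$$

Thus level $j$ quits throughout $[\sigma_2,1]$. If $j=0$, we are done.

*Level $j-1$.* For $j\ge2$, let $t_j$ correspond to $\sigma_2$. Since $\lambda_{j-1}\ge9^{1-\omega}\lambda_{j+1}$ and $\sigma_2$ is small, the quitting interval has length at least $1/\lambda_{j-1}$. In $\sigma$-time, the stay entries of level $j-1$ have rates at most $49$. Their targets are bounded by $C$ before $\sigma_1$, and by $V$ afterwards. Hence, throughout $[0,\sigma_2]$,

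$$\bar u_{j-1}\le\tfrac18+2\epsilon+49\,(C\sigma_1+10\epsilon V)\le\tfrac14,$$

for $L$ large and then $\epsilon$ small. This proves $\mathsf I(j)$ with the same constants at every level, so the induction reaches the root. □
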